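# A Short Proof That Entropified Models Are Optimal and Reliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropification turns a predictor and an error function into a family of codes indexed by a scaling factor. Grünwald's main theorem on this construction says that, for 'simple' error functions, the code of least expected length belongs to the best predictor and forecasts that predictor's error correctly. The known proof goes through the calculus of exponential families. We give a shorter, self-contained proof. We write the exponential of the expected code length as a single integral, and read off each part of the theorem from a property of the integrand. The derivatives of the log-partition function, the variance formula and the classification of the parameter space are no longer needed. We also show that the printed statement fails in some degenerate and boundary cases, and we make explicit the provisos on which its original proof relies.

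## 1 INTRODUCTION

Inference by Minimum Description Length compares codes, whereas a learning problem often supplies only predictors and an error function. Grünwald [5] bridges this gap by *entropification*: a predictor $H$ receives one code for each scaling factor $\beta$, with lengths equal to $\beta$ times the error plus a constant. His Theorem 1, on which his convergence results rest, describes the pairs $(H,\beta)$ of least expected code length. They exist and share one value of $\beta$. If that value is positive, they are *optimal* (no predictor in the class has smaller expected error) and *reliable* (the error they expect of themselves is their true expected error).

We derive the whole theorem from the identity

$$
\exp(\text{expected code length})=\int e^{\beta\,(\text{expected error}\;-\;\text{error at }z)}\,d\mu(z).
$$

The integrand increases with the expected error, which gives optimality. It is continuous in $\beta$ on the compact interval $[0,\infty]$, which gives existence. Expanding a square gives uniqueness, and perturbing $\beta$ gives reliability. The only tools are compactness and the basic convergence theorems for integrals.

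Section 2 fixes notation, and Section 3 compares our argument with earlier ones. Sections 4 and 5 state the conditions and the theorems. Section 6 shows why the provisos are needed. The proofs of the theorems are in the appendix.

## 2 PRELIMINARIES

Outcomes $z=(x,y)$ lie in a space $\Omega$ with base measure $\mu$ and are drawn from a distribution $P^*$. Each model $H$ in a class $\mathcal M$ makes an error $\ell_H(z):=\mathrm{ER}(x,y|H)$. The error function is *simple* if

$$
Z(\beta):=\int e^{-\beta\ell_H}\,d\mu
$$

does not depend on $H$. We assume this throughout. Outcomes with infinite error get weight $0$, also at $\beta=0$. Since $Z$ is convex, $\Gamma:=\{\beta\in[0,\infty):Z(\beta)<\infty\}$ is an interval. For $\beta\in\Gamma$, the entropified model has density

$$
P(z|H,\beta)=e^{-\beta\ell_H(z)}/Z(\beta).
$$

The *risk*, the *expected code length* and the *self-assessed error* are

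$$
R(H):=E_{P^*}[\ell_H],\qquad
L(H,\beta):=E_{P^*}[-\ln P(\cdot|H,\beta)],\qquad
m(H,\beta):=E_{P(\cdot|H,\beta)}[\ell_H].
$$

For finite $\beta\notin\Gamma$ we put $L(H,\beta):=\infty$, so these values never compete for the minimum.

As in [5], $\beta=\infty$ is admitted as a limit, in which the model concentrates on the outcomes of least error. Accordingly,

$$
L(H,\infty):=\lim_{\beta\to\infty}L(H,\beta),\qquad m(H,\infty):=\operatorname{ess\,inf}_\mu\ell_H .
$$

The appendix shows that this limit exists and agrees with the definition in [5]. It may equal $-\infty$.

## 3 THE PROBLEM

For $\beta\in\Gamma$ and finite risk we have

$$
L(H,\beta)=\beta R(H)+\ln Z(\beta). \tag{1}
$$

At a fixed, finite, positive scale, code length and risk therefore rank the models in the same way. This observation is Grünwald's, and we keep it. The work lies in minimizing over $\beta$. The minimum may be at $0$ or $\infty$, and at $\infty$ the right side of (1) loses its meaning.

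**Earlier Proofs** The proof in [5], which builds on the thesis [4], has three stages.

1. Claim 1 lists the first two derivatives of $\ln Z$ and related functions, and obtains convexity from a variance formula. The details of differentiating under the integral are omitted.
2. Proposition 5 classifies the possible parameter spaces, examines each end, and identifies the limiting distribution.
3. The minimizations over $H$ and $\beta$ are combined, separately for zero and positive optimal scale.

Short calculations are available when $Z$ has a closed form. See Grünwald and Langford [6, Proposition 1] for the 0/1-error, and Grünwald and van Ommen [7, Section 2.3] for the squared error. Mattei and Loureiro [8, Proposition 1] treat the related problem of fitting a temperature on a finite label set, again through the mean and variance formulas. In the general case one could quote the theory of steep exponential families [1]. That moves the work into the quoted result, and still leaves the models to be compared at $\beta=\infty$.

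**One Integral** We instead exponentiate (1) and move the risk inside the integral. Simplicity lets us compute $Z$ with *any* model $G\in\mathcal M$, so

$$
e^{L(H,\beta)}=\int e^{\beta(R(H)-\ell_G)}\,d\mu . \tag{2}
$$

Unlike (1), this formula holds on all of $[0,\infty]$. Its integrand is nonnegative, so one application of Fatou's lemma replaces the study of the parameter space and its ends. The freedom to choose $G$ lets us compare two models point by point, even at $\beta=\infty$.

The individual devices are classical. Minimizing an exponential moment of a centred variable goes back to Cramér [3] and Chernoff [2]. Rogers [9] uses such a minimization to construct a measure under which a given variable has mean zero. Our uniqueness step is the midpoint argument for nearest points in Hilbert space. Our contribution is to apply these devices to (2), in place of the three stages above.

## 4 REGULARITY CONDITIONS

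The conditions of [5] are as follows.

**C1** $\Omega$ is a finite product. Each factor is a finite set with counting measure, or is $\mathbf R$ or a compact subset of $\mathbf R$ with Lebesgue measure. The product measure is $\mu$.

**C2** The support $K$ of $P^*$ is compact.

**C3** Errors lie in $\mathbf R\cup\{\infty\}$. For some $\beta_1\in(0,\infty)$, the densities $P(\cdot|H,\beta_1)$ are defined and $m(H,\beta_1)<\infty$ for all $H$.

**C4** $\mathcal M$ is identified with a compact subset of $\mathbf R^k$. For finite admissible $\beta$, the density $P(z|H,\beta)$ is jointly continuous and twice differentiable in its real arguments.

We use neither the moment bound in C3 nor the differentiability in C4. Two nondegeneracy conditions are left tacit in [5], although its proof needs both.

**N1** Some model has finite risk, and no $\ell_H$ is $\mu$-almost everywhere constant on $\{\ell_H<\infty\}$.

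**N2** Every open subset of $\Omega$ with positive $P^*$-probability has positive $\mu$-measure.

N2 holds automatically when the real factors of $\Omega$ are intervals of positive length.

Finally, call $\beta$ *regular* if $\beta=\infty$ or $\beta$ is an interior point of $\Gamma\subset\mathbf R$. Claim 1 of [5] asserts that $\{\beta\in\mathbf R:Z(\beta)<\infty\}$ is open, and the proof there depends on this. **Whenever that assertion holds, 'regular' just means 'positive'** for $\beta\in\Gamma\cup\{\infty\}$. The same is true whenever $Z(\beta)<\infty$ for all $\beta>0$.

## 5 THEOREMS ON ENTROPIFICATION

**Theorem 1** *Let* ER *be simple, and assume C1–C4, N1 and N2. Then:*

1. *$R$ attains a minimum $r$ on $\mathcal M$, and $L$ attains a minimum on $\mathcal M\times[0,\infty]$.*
2. *All minimizers of $L$ have the same scaling factor $\tilde\beta$.*
3. *If $\tilde\beta>0$, then $(H,\tilde\beta)$ minimizes $L$ if and only if $R(H)=r$* (**optimality**).
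4. *If $\tilde\beta$ is regular, then every minimizer $(H,\tilde\beta)$ satisfies $m(H,\tilde\beta)=R(H)$* (**reliability**).

When the parameter space is open, these are exactly the four conclusions of [5, Theorem 1], with infinite errors and $\tilde\beta=\infty$ included. When it is not open, items 1–3 still hold. In that case item 4 cannot be extended to every $\tilde\beta>0$, as Example 2 will show.

**Example 1 [Squared Error]** Take $\Omega=[0,1]\times\mathbf R$ and $\ell_H(x,y)=(y-H(x))^2$. For a model of risk $r$, the integral (2) equals $e^{\beta r}\sqrt{\pi/\beta}$. If $r>0$, its minimum is at $\tilde\beta=1/(2r)$, where the Gaussian has variance $r$. If $r=0$, its minimum is at $\tilde\beta=\infty$, where the model expects no error.

Applying Theorem 1 to the empirical distribution gives convergence of maximum likelihood. The next statement corresponds to [5, Theorem 2], for finite errors and nonnegative scaling factors.

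**Theorem 2** *In the setting of Theorem 1, suppose that all errors are finite, that $\tilde\beta$ is regular, and that the data are i.i.d. according to $P^*$. With probability 1, the likelihood has a maximizer in $\mathcal M\times[0,\infty]$ for every sample size $n$, and every sequence $(\hat H_n,\hat\beta_n)$ of maximizers satisfies*

$$
R(\hat H_n)\to r\qquad\text{and}\qquad m(\hat H_n,\hat\beta_n)\to r .
$$

We do not treat the further results of [5] on negative scaling factors and rates of convergence.

## 6 ARE THE PROVISOS NEEDED?

**Condition N1** If all errors equal one constant on a finite space, then every $\beta$ gives the uniform distribution and item 2 fails. If every risk is infinite, then $L=\infty$ for all $\beta>0$. In that case either item 2 fails, or $\tilde\beta=0$ and items 3 and 4 are vacuous.

**Condition N2** Take $\Omega=[0,1]\cup\{2\}$ with Lebesgue measure, a single model with error $2-z$, and $P^*$ concentrated at $2$. Then $r=0$ and $\tilde\beta=\infty$. But $m\ge1$ at every scale, so item 4 fails.

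**Regularity** Conditions C1–C4 do not force the parameter space to be open, and reliability can fail at an endpoint.

**Example 2 [Slowly Growing Error]** Let $\Omega=\mathbf R$, $\mathcal M=[-1,1]$ and $\ell_H(y)=g(y-H)$, where

$$
g(t)=\ln(3+t^2)+8\ln\ln(3+t^2).
$$

The function $g$ is smooth, positive, and increases to infinity with $|t|$. The error function is simple by translation invariance.

For $\beta<1/2$ we have $Z(\beta)=\infty$. For $j=0,1,2$, the function $g^je^{-g/2}$ has order $|t|^{-1}(\ln|t|)^{j-4}$ at infinity and is integrable. Hence $\Gamma=[1/2,\infty)$, and $Z$ is twice continuously differentiable there, up to and including the endpoint. The number $m_0:=m(H,1/2)$ is finite and independent of $H$.

Choose $c>1$ with $g(c-1)>m_0$, and let $P^*$ be uniform on $[c,c+1]$. Then C1–C4, N1 and N2 hold, and $R(H)>m_0$ for every $H$. By (2) and Jensen's inequality, for $t>0$,

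$$
L(H,\tfrac12+t)-L(H,\tfrac12)
=\ln E_{P(\cdot|H,1/2)}\big[e^{t(R(H)-\ell_H)}\big]
\ge t\,(R(H)-m_0)>0 .
$$

So $\tilde\beta=1/2$ is positive, yet no minimizer is reliable. This contradicts item 4 as printed in [5].

## References

[1] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[3] H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Scientifiques et Industrielles*, 736:5–23, 1938.

[4] P.D. Grünwald. *The Minimum Description Length Principle and Reasoning under Uncertainty*. PhD thesis, University of Amsterdam, 1998.

[5] P.D. Grünwald. Viewing all models as 'probabilistic'. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, 1999.

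[6] P.D. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. arXiv:math/0406221, 2004.

[7] P.D. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. arXiv:1412.3730, 2014. Revised version in *Bayesian Analysis*, 12(4), 2017.

[8] P.-A. Mattei and B. Loureiro. The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862, 2026.

[9] L.C.G. Rogers. Equivalent martingale measures and no-arbitrage. *Stochastics and Stochastics Reports*, 51:41–49, 1994.

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

### PROOF OF THEOREM 1

**The identity** For $v\in[-\infty,\infty)$, extend $\beta\mapsto e^{\beta v}$ by continuity from $(0,\infty)$ to $[0,\infty]$. Thus $e^{\infty v}$ is $0$, $1$ or $\infty$ according as $v<0$, $v=0$ or $v>0$.

If $R(H)$ is finite, then (2) holds for finite $\beta$ by simplicity. It passes to the limit $\beta=\infty$. Indeed, if $\mu\{\ell_G<R(H)\}>0$, the integral tends to $\infty$ by monotone convergence on that set. Otherwise the integrand at $\beta_1$ dominates those at all larger $\beta$, and dominated convergence applies.

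**Item 1** By C3 and C4, the error $\ell_H(z)=-\beta_1^{-1}\ln\big(Z(\beta_1)P(z|H,\beta_1)\big)$ is jointly continuous with values in $(-\infty,\infty]$. It is therefore bounded below on the compact set $\mathcal M\times K$. By Fatou's lemma $R$ is lower semicontinuous, so it attains a minimum $r$, which is finite by N1.

Fix any $G$ with $R(G)=r$, and put

$$
u:=r-\ell_G,\qquad F(\beta):=\int e^{\beta u}\,d\mu\qquad(0\le\beta\le\infty).
$$

By (2),

$$
L(H,\beta)\ge\ln F(\beta),\quad\text{with equality if }R(H)=r. \tag{3}
$$

Models of infinite risk also satisfy (3), since they have $L(H,\beta)=\infty$ for $\beta>0$ and $L(H,0)\ge\ln Z(0)$.

By Fatou's lemma, $F$ is lower semicontinuous on the compact interval $[0,\infty]$. It therefore has a minimizer $\tilde\beta$, and $F(\tilde\beta)\le F(\beta_1)<\infty$. By (3), $(H,\tilde\beta)$ minimizes $L$ whenever $R(H)=r$. This proves item 1 and the 'if' part of item 3.

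**Item 2** If $(H,\alpha)$ minimizes $L$, then $\alpha$ minimizes $F$ by (3). Hence

$$
\int\big(e^{\alpha u/2}-e^{\tilde\beta u/2}\big)^2d\mu
=F(\alpha)+F(\tilde\beta)-2F\Big(\frac{\alpha+\tilde\beta}{2}\Big)\le0 .
$$

The expansion is also valid if a scale is infinite: then $u\le0$ almost everywhere, and the product of the two exponentials is $\mathbf 1_{\{u=0\}}=e^{\infty u}$.

So $e^{\alpha u}=e^{\tilde\beta u}$ almost everywhere. By N1, $u$ is finite and nonzero on a set of positive measure, which forces $\alpha=\tilde\beta$.

It remains to exclude models with $R(H)>r$ and to prove $m(G,\tilde\beta)=r$. This suffices for items 3 and 4, because $G$ was an arbitrary minimizer of $R$.

**Items 3 and 4 for $0<\tilde\beta<\infty$** If $R(H)>r$, then $L(H,\tilde\beta)-L(G,\tilde\beta)=\tilde\beta(R(H)-r)>0$.

Now let $\tilde\beta$ be regular, and let $E$ denote expectation under $P(\cdot|G,\tilde\beta)=e^{\tilde\beta u}/F(\tilde\beta)$. For small $t>0$ and either sign,

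$$
E\Big[\frac{e^{\pm tu}-1}{t}\Big]=\frac{F(\tilde\beta\pm t)-F(\tilde\beta)}{t\,F(\tilde\beta)}\in[0,\infty).
$$

As $t\downarrow0$, the quotient inside the expectation decreases to $\pm u$. Monotone convergence gives $E[u]\ge0$ and $E[-u]\ge0$. Thus $E[u]=0$, that is, $m(G,\tilde\beta)=r$.

**Items 3 and 4 for $\tilde\beta=\infty$** Let $s>r$. The open set $\{\ell_G<s\}$ has positive $P^*$-probability, since $E_{P^*}[\ell_G]=r$. By N2,

$$
\mu\{\ell_G<s\}>0. \tag{4}
$$

If $r<R(H)<\infty$, then (2) and (4) with $s=R(H)$ give $L(H,\infty)=\infty$. Models of infinite risk have $L(H,\infty)=\infty$ as well. Finally, $F(\infty)<\infty$ implies $\ell_G\ge r$ almost everywhere. Together with (4), this gives $m(G,\infty)=r$. □

**Remark** In [5] the limit $\beta\to\infty$ is taken in the density, before the expectation. This gives the same code length. Put $a=\operatorname{ess\,inf}_\mu\ell_H$; by N2, $\ell_H\ge a$ holds $P^*$-almost surely. Repeat the limit argument for (2) with $G=H$ and with $\ell_H(z)$ in place of $R(H)$. It shows that $-\ln P(z|H,\infty)$ equals $\infty$ if $\ell_H(z)>a$, and equals $\ln\mu\{\ell_H=a\}$ if $\ell_H(z)=a$. The expectation, whenever defined, is therefore $\infty$ if $R(H)>a$ and $\ln\mu\{\ell_H=a\}$ if $R(H)=a$. By (2), this is $L(H,\infty)$.

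### PROOF OF THEOREM 2

With probability 1 all observations lie in $K$, and then every empirical distribution satisfies the hypotheses of Theorem 1. Write $R_n$, $r_n$ and $F_n$ for the corresponding quantities. Maximizing the likelihood is the same as minimizing the empirical version of $L$, so a maximizer exists.

The error is uniformly continuous on $\mathcal M\times K$. Given $\eta>0$, there are thus finitely many models such that every $\ell_H$ is within $\eta$ of one of their errors, uniformly on $K$. Put $\epsilon_n:=\sup_H|R_n(H)-R(H)|$. The strong law for these finitely many models gives $\limsup\epsilon_n\le2\eta$ almost surely. Letting $\eta\downarrow0$ along a sequence, we get $\epsilon_n\to0$ almost surely. Hence $r_n\to r$, and

$$
F_n(\beta)=e^{\beta(r_n-r)}F(\beta)\to F(\beta)\qquad\text{for every }\beta\in\Gamma .
$$

The interval $\Gamma$ contains at most two points $b$ that are not regular, and neither minimizes $F$. So there is a finite $c$ with $F(c)<F(b)$ for each such $b$: take $c=\tilde\beta$, or take $c$ large if $\tilde\beta=\infty$. For large $n$ the same inequalities hold for $F_n$, so $\hat\beta_n$ is regular.

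Items 3 and 4 of Theorem 1 now give

$$
m(\hat H_n,\hat\beta_n)=R_n(\hat H_n)=r_n\to r .
$$

Since $|R(\hat H_n)-R_n(\hat H_n)|\le\epsilon_n$, we also have $R(\hat H_n)\to r$. □
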